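\documentclass[12pt]{article}

\usepackage[margin=0.950in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\con}{\mathrm{con}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The scope for inequality aversion in stationary, monotone social welfare functions satisfying restricted dominance: a classification of transfer principles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which transfers from a richer to a poorer generation can be accepted by a real-valued social welfare function on $[0,1]^{\N}$ that satisfies stationarity and restricted dominance.
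The answer depends on the direction of the transfer in time.
If every gain to an earlier, poorer generation is worth some small loss to a later, richer one, uniformly in their dates, then the function discounts the future along all but countably many constant streams.
Moreover, stationarity, restricted dominance and the weak Pigou--Dalton principle are inconsistent.
These results assume neither continuity, nor anonymity, nor monotonicity.
In contrast, we construct a monotone, stationary function satisfying restricted dominance that accepts every progressive transfer to a later generation.
For monotone functions, we distinguish five grades of inequality aversion in each direction and decide all twenty-five combinations.

\noindent \emph{Keywords:} \texttt{Hammond Equity,}\; \texttt{Pigou--Dalton Principle,}\; \texttt{Restricted Dominance,}\; \texttt{Social Welfare Function,}\; \texttt{Stationarity.}

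\noindent \emph{Journal of Economic Literature} Classification Numbers:
\texttt{D63,}\; \texttt{D71,}\; \texttt{D90.}
\end{abstract}

\section{Introduction}\label{sec:1}

In this paper we study a question prompted by the counterexample of \citet{DLR}.
Refuting a conjecture of \citet{ABM}, they exhibit a real-valued social welfare function (SWF) on infinite utility streams that is monotone, stationary and anonymous, and satisfies restricted dominance.
Their SWF counts the generations below each rational threshold and compares the counts lexicographically.
It is impartial between dates, but it is not averse to inequality.
Its first threshold is $1/2$, so it strictly prefers $(0,\,0.5,\,1,1,\ldots)$ to $(0.49,\,0.499,\,1,1,\ldots)$.
We ask whether this can be repaired, if necessary at the cost of anonymity:

\medskip
\emph{Which transfers from richer to poorer generations can a stationary SWF satisfying restricted dominance accept?}
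\medskip

Call such a transfer \emph{backward} if the recipient lives before the donor, and \emph{forward} otherwise.
In each direction we consider five grades of inequality aversion.
The lowest imposes nothing.
\emph{Coarse} equity says that a gain of at least a fixed size $\eta$ is worth some small loss, whatever the dates.
\emph{Fine} equity says this of every gain.
The two highest grades are the Pigou--Dalton principle and Hammond equity.
All of them ask only for weak preference.
Table \ref{T1} gives the answer for monotone SWFs.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
 & \multicolumn{5}{c}{Forward}\\
Backward & none & $\eta$-coarse & fine & Pigou--Dalton & Hammond\\ \hline
none & yes & yes & yes & yes & yes\\
$\eta$-coarse & yes & yes & yes & no & no\\
fine & yes & no & no & no & no\\
Pigou--Dalton & yes & no & no & no & no\\
Hammond & no & no & no & no & no
\end{tabular}
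\caption{Existence of a monotone, stationary SWF on $[0,1]^{\N}$ satisfying restricted dominance and the two indicated conditions, for any fixed $\eta\in(0,1/2)$.}
\label{T1}
\end{table}

The central result is Proposition \ref{P1}, which does not need monotonicity.
Given stationarity and restricted dominance, either fine backward equity or backward Pigou--Dalton equity forces the SWF to discount the future along all but countably many constant streams.
It follows that no SWF satisfies stationarity, restricted dominance and the weak Pigou--Dalton principle.
Thus the conjecture of \citet{ABM}, which is false for anonymity, becomes true when anonymity is replaced by the Pigou--Dalton principle.

The forward direction is different.
If the head counts of \citet{DLR} are replaced by the \emph{last dates} at which utility falls below the thresholds, the resulting SWF accepts every progressive forward transfer.
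A second construction locates the boundary in the second row of the table.
Coarse backward equity is compatible with accepting all forward transfers whose loss is at most $\rho$ times the gain for every $\rho<1$, but not for $\rho=1$.

Earlier impossibility results for transfer principles typically use a Pareto axiom, a continuity axiom, or a strict preference for equality; see \citet{Banerjee}, \citet{HSSX} and \citet{Alcantud12,Alcantud13}.
Without stationarity, an SWF on $[0,1]^{\N}$ can satisfy even the strict Pigou--Dalton principle \citep{Sakamoto}; \citet{DL} give a recent account.
The rank-discounted criteria of \citet{ZA} are anonymous and inequality averse, but not stationary.
The recursive criteria of \citet{AMT} are stationary, but their equity axiom concerns only a sacrifice by the present for a uniform gain to all later generations.
Impatience has been derived from stationarity with continuity by \citet{Koopmans}, and from the Pareto axiom by \citet{BM07}.
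The closest result to ours is \citet[Proposition 2]{ABM}: no monotone SWF satisfies stationarity, restricted dominance and finite anonymity if the discontinuities of $b\mapsto W(b,b,\ldots)$ fail to be dense.
Proposition \ref{P1} puts a transfer condition in place of this regularity condition, dispenses with monotonicity, and excludes coarse forward equity as well as anonymity.

Several ideas are borrowed.
Counting disjoint intervals of welfare values is the method of \citet{BM03}, and Proposition \ref{P2} is a routine application of it.
Continuity points of monotone functions are exploited in \citet{BM07}.
Coarse and fine equity resemble the minimal aggregation conditions of \citet{FT}.
The auxiliary block of generations in the appendix acts much like a catalyst in majorization theory \citep{JP}.

Section \ref{sec:2} states the axioms.
Section \ref{sec:3} contains the impossibility results, and Section \ref{sec:4} the examples and the classification.
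Section \ref{sec:5} concludes, and one proof is given in the appendix.

\section{Framework and definitions}\label{sec:2}

Utility levels lie in $Y=[0,1]$, and streams lie in $X=Y^{\N}$.
The constant stream at level $b$ is $b_{\con}$, and $\ell(x)=\liminf_t x_t$.
A \emph{word} is a finite list of levels, and $a^n$ is the word consisting of $n$ copies of $a$.
Words and streams are concatenated in the obvious way, as in $(a,b^n,s,b_{\con})$.
We write $X_b$ for the set of streams that are eventually equal to $b$.

An SWF is a map $W:X\to\R$.
We write $x\succsim y$, $x\succ y$ and $x\sim y$ for $W(x)\ge W(y)$, $W(x)>W(y)$ and $W(x)=W(y)$.

\begin{definition}[Monotonicity]
$x\succsim y$ whenever $x_t\ge y_t$ for all $t$.
\end{definition}

\begin{definition}[Stationarity]
For all $a\in Y$ and $x,y\in X$, $(a,x)\succsim(a,y)$ if and only if $x\succsim y$.
\end{definition}

\noindent Hence a common initial word can be added to, or deleted from, any weak or strict comparison.
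We often do so without comment.

\begin{definition}[Restricted dominance]
$(a,b_{\con})\prec b_{\con}$ whenever $a<b$.
\end{definition}

\begin{definition}[Anonymity]
$W$ is \emph{finitely anonymous} if it is invariant under permutations of finitely many dates, and \emph{strongly anonymous} if it is invariant under all permutations of $\N$.
\end{definition}

A \emph{transfer} from $y$ to $x$ involves a recipient $i$ and a donor $j$ with
\[
y_i<x_i<x_j<y_j,\qquad x_t=y_t\quad\text{for } t\ne i,j.
\]
So all our transfers are progressive.
The \emph{gain} is $x_i-y_i$ and the \emph{loss} is $y_j-x_j$.
The transfer is \emph{backward} if $i<j$ and \emph{forward} if $i>j$.
It is \emph{accepted} if $x\succsim y$.

\begin{definition}[Grades of equity]
Fix a direction, backward or forward. In that direction, $W$ satisfies
\begin{enumerate}
\item[(a)] \emph{$\eta$-coarse equity} if there is $\lambda>0$ such that it accepts every transfer with gain at least $\eta$ and loss at most $\lambda$;
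\item[(b)] \emph{fine equity} if it satisfies $\eta$-coarse equity for every $\eta>0$;
\item[(c)] \emph{Pigou--Dalton equity} if it accepts every transfer whose loss equals its gain;
\item[(d)] \emph{Hammond equity} if it accepts every transfer.
\end{enumerate}
The \emph{weak Pigou--Dalton principle} is (c) in both directions.
\end{definition}

\noindent In (b), $\lambda$ may be arbitrarily small relative to $\eta$, but it may not depend on the dates.
A monotone SWF satisfying (c) accepts every transfer in that direction whose loss is at most its gain: first transfer the amount of the loss, then raise the recipient further.
For monotone SWFs, therefore, (d) $\Rightarrow$ (c) $\Rightarrow$ (b) $\Rightarrow$ (a).

\section{Three impossibility results}\label{sec:3}

In Lemmas \ref{L1}--\ref{L3}, $W$ satisfies stationarity, restricted dominance, and either fine backward equity or backward Pigou--Dalton equity.
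The level $b\in(0,1]$ is arbitrary.

\begin{lemma}\label{L1}
\emph{(i)} For each $z\in X_b$, the map $a\mapsto W(a,z)$ is strictly increasing on $[0,b)$.

\noindent\emph{(ii)} For $r<r'<b$ there is $\lambda>0$ such that $(r,x')\precsim(r',x)$ whenever $x,x'\in X_b$ differ only at one date $j$ and $r'<x_j<x'_j\le x_j+\lambda$.
\end{lemma}

\begin{proof}
(i) Write $z=(m,b_{\con})$ for a word $m$, and let $a<a'<b$.
Under fine equity, for all small $h>0$,
\[
(a,z)=(a,m,b,b_{\con})\precsim(a',m,b-h,b_{\con})\prec(a',z).
\]
The strict step uses restricted dominance and stationarity.
Under Pigou--Dalton equity the same chain holds with $h=a'-a$, provided $h<b-a'$.
The general case follows by dividing $[a,a']$ into short steps.

(ii) Under fine equity this is immediate.
Under Pigou--Dalton equity take $\lambda=r'-r$, and put $h=x'_j-x_j$.
Then $(r,x')\precsim(r+h,x)\precsim(r',x)$, by a transfer and part (i).
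\end{proof}

The next lemma is our substitute for continuity.
It says that a small rise at one date cannot carry a stream across a given gap in welfare, however distant the date.

\begin{lemma}\label{L2}
Let $v\prec v'$ be streams and $0<\sigma\le b$.
There is $\lambda>0$ with the following property.
If $x,x'\in X_b$ agree outside one date $j$ and $\sigma\le x_j\le x'_j\le x_j+\lambda$, then $x\precsim v$ and $v'\precsim x'$ cannot both hold.
\end{lemma}

\begin{proof}
By stationarity, the open intervals $\bigl(W(r,v),W(r,v')\bigr)$, $0<r<\sigma$, are nonempty.
There are uncountably many indices, so two of the intervals meet.
This gives $r<r'<\sigma$ with $(r',v)\prec(r,v')$.
Take $\lambda$ from Lemma \ref{L1}(ii).
If both comparisons held, then $x\neq x'$ and
\[
(r,x')\precsim(r',x)\precsim(r',v)\prec(r,v')\precsim(r,x'),
\]
which is absurd.
\end{proof}

\begin{lemma}\label{L3}
Let $v$ be a stream with $(b/2,b_{\con})\prec v\prec b_{\con}$. Then:
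\begin{enumerate}
\item[\emph{(i)}] $v\sim(e,b_{\con})$ for some level $e$;
\item[\emph{(ii)}] $(b,v)\succsim v$;
\item[\emph{(iii)}] if $(b,v)\succ v$ and $0<s\le b$, then $(b^n,s,b_{\con})\succ v$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{L1}(i) and restricted dominance, $W(e,b_{\con})$ is strictly increasing in $e\in[0,b]$.
Let $e^*$ be the supremum of those $e\in[b/2,b]$ with $(e,b_{\con})\precsim v$, and put $z=(e^*,b_{\con})$.
If $z\prec v$, then $e^*<b$ and $(e,b_{\con})\succ v$ for all $e\in(e^*,b]$.
This contradicts Lemma \ref{L2} for the pair $z\prec v$, with $\sigma=b/2$.
If $v\prec z$, then $e^*>b/2$ and $(e,b_{\con})\precsim v$ for all $e<e^*$.
This contradicts Lemma \ref{L2} for the pair $v\prec z$.
Hence $v\sim z$.

(ii) Suppose that $(b,v)\prec v$, and take $\lambda$ from Lemma \ref{L2} for this pair and $\sigma=b/2$.
Let $E$ be the set of $e\in[b/2,b]$ such that $(b^n,e,b_{\con})\prec v$ for some $n\ge0$.
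Then $b/2\in E$.
If $e\in E$ with witness $n$, stationarity gives $(b^{n+1},e,b_{\con})\prec(b,v)$.
By Lemma \ref{L2}, $(b^{n+1},e',b_{\con})\prec v$ for every $e'\in[e,e+\lambda]$ with $e'\le b$.
So all such $e'$ belong to $E$.
After finitely many steps we reach $b\in E$, that is, $b_{\con}\prec v$, a contradiction.

(iii) Take $\lambda$ from Lemma \ref{L2} for the pair $v\prec(b,v)$ and $\sigma=s$.
Let $E$ now be the set of $e\in[s,b]$ such that $(b^n,e,b_{\con})\succ v$ for all large $n$.
Then $b\in E$.
If $e\in E$, stationarity gives $(b^{n+1},e,b_{\con})\succ(b,v)$ for all large $n$.
By Lemma \ref{L2}, every $e'\in[e-\lambda,e]$ with $e'\ge s$ belongs to $E$.
After finitely many steps we reach $s\in E$.
\end{proof}

\begin{proposition}\label{P1}
Let $W$ satisfy stationarity, restricted dominance, and either fine backward equity or backward Pigou--Dalton equity.
Then for all but countably many $b\in(0,1]$ the following holds.
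Whenever $0\le p<p'<b$ and $0<s\le b$,
\begin{equation}\label{E1}
(p',b^n,s,b_{\con})\succ(p,b_{\con})\qquad\text{for all large } n.
\end{equation}
\end{proposition}

\noindent In words, the smallest gain to the present generation outweighs an almost total loss to a sufficiently distant one.

\begin{proof}
For $b\in(0,1]$, put $f(b)=W(b_{\con})$ and let $J_b$ be the nonempty open interval $\bigl(W(b/2,b_{\con}),f(b)\bigr)$.

\begin{claim}\label{C1}
If $f(c)\in J_b$, then $c<b$, and $(a,c_{\con})\succ c_{\con}$ for every $a\in(c,b)$.
\end{claim}

\noindent Clearly $c\ne b$.
If $c>b$, restricted dominance gives $(b,c_{\con})\prec c_{\con}$, contrary to Lemma \ref{L3}(ii).
So $c<b$.
By Lemma \ref{L3}(i), $c_{\con}\sim z$ for some $z\in X_b$.
Stationarity and Lemma \ref{L1}(i) then give
\[
(a,c_{\con})\sim(a,z)\succ(c,z)\sim(c,c_{\con})=c_{\con}.
\]

\begin{claim}\label{C2}
All but countably many $b\in(0,1]$ have both of the following properties:
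\emph{(a)} $f(b)\in J_{b'}$ for some $b'$;
\emph{(b)} for every $\varepsilon>0$, the interval $(f(b)-\varepsilon,f(b))$ contains a value of $f$.
\end{claim}

\noindent First, $f$ is injective.
Indeed, if $c<b$ and $c_{\con}\sim b_{\con}$, then $(c,b_{\con})\sim(c,c_{\con})\sim b_{\con}$, contrary to restricted dominance.
Suppose that $c$ and $b$ both fail (a), with $f(c)<f(b)$.
Then $f(c)\notin J_b$, so $J_c$ and $J_b$ are disjoint.
Hence only countably many levels fail (a).
Likewise, the intervals witnessing the failure of (b) at different levels are disjoint.
This proves the claim.

\medskip
Fix $b$ and $b'$ as in Claim \ref{C2}, and let $p,p',s$ be given.
By Lemma \ref{L1}(ii), there is a level $e$ with $\max\{p',b/2\}<e<b$ and
\[
(p,b_{\con})\precsim(p',e,b_{\con}).
\]
We have $W(e,b_{\con})<f(b)$, and $J_{b'}$ is an open interval containing $f(b)$.
So (b) provides $c$ with
\[
f(c)\in J_{b'}\qquad\text{and}\qquad W(e,b_{\con})<f(c)<f(b).
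\]
As $e>b/2$, also $f(c)\in J_b$.
Claim \ref{C1}, applied to $f(c)\in J_b$ and to $f(b)\in J_{b'}$, gives $c<b<b'$.
Applied to $f(c)\in J_{b'}$, it then gives $(b,c_{\con})\succ c_{\con}$.
By Lemma \ref{L3}(iii) with $v=c_{\con}$,
\[
(b^n,s,b_{\con})\succ c_{\con}\succ(e,b_{\con})
\]
for all large $n$.
Placing $p'$ in front of these streams yields \eqref{E1}.
\end{proof}

\begin{corollary}\label{Cor1}
An SWF as in Proposition \ref{P1} violates forward Pigou--Dalton equity, $\eta$-coarse forward equity for every $\eta\in(0,1)$, and finite anonymity.
In particular, no SWF on $[0,1]^{\N}$ satisfies stationarity, restricted dominance and the weak Pigou--Dalton principle.
\end{corollary}

\begin{proof}
Take a level $b$ for which \eqref{E1} holds; it can be chosen arbitrarily close to $1$.
Let $0<s<s'<p<p'<b$.
By restricted dominance, stationarity and \eqref{E1}, for large $n$,
\[
(p,b^n,s',b_{\con})\prec(p,b_{\con})\prec(p',b^n,s,b_{\con}).
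\]
So a forward transfer with gain $s'-s$ and loss $p'-p$ is rejected.
We may take the gain equal to the loss.
We may also take the gain to be at least $\eta$ and the loss as small as we like.
Finally, under finite anonymity, \eqref{E1} with $s=p$ would give $(p,p',b_{\con})\succ(p,b_{\con})$.
This is contrary to restricted dominance and stationarity.
\end{proof}

\begin{remark}\label{R1}
Any two of the three axioms in the last sentence of Corollary \ref{Cor1} are consistent, as shown by $\sum_t2^{-t}x_t$, $\ell(x)$ and $\inf_tx_t$.
Real-valuedness is also essential.
Enumerate $\Q\cap(0,1)$ as $(q_k)$, and rank streams lexicographically by the poverty gaps
\[
\sum_t\max\{q_k-x_t,0\}\in[0,\infty],\qquad k=1,2,\ldots,
\]
smaller gaps being better.
This ordering is monotone, stationary and strongly anonymous, and it satisfies restricted dominance and the weak Pigou--Dalton principle.
Thus the natural repair of the head counts in \citet{DLR} preserves all these axioms but destroys the real-valued representation.
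\end{remark}

\begin{remark}\label{R2}
The exceptional levels in Proposition \ref{P1} cannot be dispensed with.
Rank the streams with $\ell(x)=1$ above all others and among themselves by $\sum_t(x_t-1)\in[-\infty,0]$.
Rank the others by $\sum_t2^{-t}x_t$.
This ordering has a real-valued representation satisfying the hypotheses, and \eqref{E1} fails at $b=1$ whenever $p'-p\le1-s$.
\end{remark}

\begin{proposition}\label{P2}
No SWF satisfies stationarity, restricted dominance and backward Hammond equity.
\end{proposition}

\begin{proof}
For $r\in(0,1/2)$, the interval $\bigl(W(r,1/2,1_{\con}),W(r,1_{\con})\bigr)$ is nonempty.
For $r<r'<1/2$, backward Hammond equity gives $(r,1_{\con})\precsim(r',1/2,1_{\con})$.
So these uncountably many intervals are pairwise disjoint, which is impossible.
\end{proof}

\begin{proposition}\label{P3}
Let $0<\eta<1/2$.
No monotone SWF satisfies stationarity, restricted dominance, $\eta$-coarse backward equity and forward Pigou--Dalton equity.
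\end{proposition}

\noindent The proof is in the appendix.
Its idea is that, under forward Pigou--Dalton equity, inserting a generation just below the long-run level in front of a suitable block of poorer generations has a definite cost.
These costs accumulate without bound, whereas coarse backward equity bounds them.

\section{Two examples and the classification}\label{sec:4}

Let $A=\{0,1,2,\ldots\}\cup\{\infty\}$.
By \citet[Lemma 1]{DLR}, there is a real-valued function $\Phi$ on $A^{\N}$ that is strictly increasing for the lexicographic order.
After an increasing change of scale, we may assume that its values lie in $(0,1)$.
Enumerate $\Q\cap(0,1)$ as $(q_k)$, and define
\[
T_k(x)=\sup\{t\in\N:x_t<q_k\}\in A,\qquad V(x)=1-\Phi\bigl(T_1(x),T_2(x),\ldots\bigr),
\]
where $\sup\emptyset=0$.
So $V$ takes values in $(0,1)$, and it prefers streams that leave each threshold behind sooner.

\begin{proposition}\label{P4}
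The SWF $V$ satisfies monotonicity, stationarity, restricted dominance and forward Hammond equity.
\end{proposition}

\begin{proof}
\textbf{Monotonicity.}
If $x_t\ge y_t$ for all $t$, then $T_k(x)\le T_k(y)$ for all $k$.

\noindent\textbf{Restricted dominance.}
Let $a<b$.
Every $T_k$ is at least as large at $(a,b_{\con})$ as at $b_{\con}$.
For $q_k\in(a,b)$ the two values are $1$ and $0$.

\noindent\textbf{Stationarity.}
If $T_k(x)\ge1$, then $T_k(a,x)=T_k(x)+1$, where $\infty+1=\infty$.
If $T_k(x)=0$, then $T_k(a,x)$ is $1$ for $a<q_k$ and $0$ otherwise.
For fixed $a$ and $k$, therefore, $T_k(a,x)$ is a strictly increasing function of $T_k(x)$.
Applying a strictly increasing map to each coordinate leaves lexicographic comparisons unchanged.

\noindent\textbf{Forward Hammond equity.}
Consider a transfer from $y$ to $x$ with $j<i$.
If $x_j<q_k$, then also $x_i<q_k$, and $i$ is the later date.
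So date $j$ can be ignored in computing $T_k(x)$.
At every other date, $x_t\ge y_t$.
Hence $T_k(x)\le T_k(y)$ for all $k$.
\end{proof}

We need one more property of $V$:
\begin{equation}\label{E2}
\text{if $x$ and $z$ differ only at date $j$ and $x_j,z_j\ge\ell(x)$, then $V(x)=V(z)$.}
\end{equation}
Indeed, if $q_k\le\ell(x)$, neither $x_j$ nor $z_j$ is below $q_k$.
If $q_k>\ell(x)$, then $T_k(x)=T_k(z)=\infty$.

The second example combines $V$ with an undiscounted sum of penalties for falling below a poverty line.
The line is set just below the long-run level of the stream.

\begin{proposition}\label{P5}
Let $\eta,\rho\in(0,1)$.
There is a monotone, stationary SWF satisfying restricted dominance that accepts
\begin{enumerate}
\item[\emph{(i)}] every transfer, in either direction, whose gain is at least $\eta$, and
\item[\emph{(ii)}] every forward transfer whose loss is at most $\rho$ times its gain.
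\end{enumerate}
\end{proposition}

\begin{proof}
Choose $M\in\N$ with $\delta=1/M\le\eta/2$, and let $\varepsilon=\min\{1/2,1-\rho\}$.
For $g\in\{0,\delta,\ldots,1-\delta\}$, define
\[
C_g=\{x\in X:g<\ell(x)\le g+\delta\},\qquad
\phi_g(a)=\max\bigl\{3^{(g-a)/\delta}-1,\,0\bigr\}.
\]
The penalty $\phi_g$ is convex and nonincreasing, and it vanishes for $a\ge g$.
For $a<g$ its derivative is at most $-1$, so $\phi_g(a)\ge g-a$.

A stream $x\in C_g$ has only finitely many coordinates below $g$.
If it has none, put $U(x)=V(x)$, which is positive.
Otherwise let $\tau$ be the last date with $x_\tau<g$, and put
\[
U(x)=-\sum_t\phi_g(x_t)+\varepsilon\,(g-x_\tau)\,V(x_{\tau+1},x_{\tau+2},\ldots),
\]
which is negative.
Fix a strictly increasing $H:\R\to(0,1)$.
Define $W(x)=g+\delta H(U(x))$ for $x\in C_g$, and $W(x)=0$ if $\ell(x)=0$.

Thus $W$ first compares the cells to which two streams belong, and within a cell $C_g$ it uses $U$.
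The cell is nondecreasing in the stream.
It is unchanged by adding a first coordinate or by altering finitely many coordinates.
It therefore suffices to verify the axioms for $U$ on one cell $C_g$.
Write $\phi=\phi_g$.
For $x\in C_g$ and $a\in Y$,
\begin{equation}\label{E3}
U(a,x)=
\begin{cases}
U(x)-\phi(a) & \text{if } U(x)<0,\\
\varepsilon(g-a)U(x)-\phi(a) & \text{if } U(x)>0 \text{ and } a<g,\\
V(a,x) & \text{if } U(x)>0 \text{ and } a\ge g.
\end{cases}
\end{equation}

\noindent\textbf{Stationarity.}
Fix $a$.
In each line of \eqref{E3}, $U(a,x)$ is a strictly increasing function of $U(x)$; for the third line use Proposition \ref{P4}.
The values in the first line are below $-\phi(a)$, and those in the other lines are above it.
So $U(a,x)$ is a strictly increasing function of $U(x)$ on the whole cell.

\noindent\textbf{Monotonicity.}
For fixed $x$, each line of \eqref{E3} is nondecreasing in $a$; for the second use $\phi'\le-1$.
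The second line is negative and the third is positive.
So $U(a,x)$ is nondecreasing in $a$.
Now let $x,y\in C_g$ with $x_t\ge y_t$ for all $t$.
Far enough out, the tails of both streams have no coordinate below $g$, and there $U=V$ is monotone.
Restoring the earlier coordinates one at a time gives $U(x)\ge U(y)$.

\noindent\textbf{Restricted dominance.}
Let $b_{\con}\in C_g$ and $a<b$.
Then $U(b_{\con})=V(b_{\con})>0$, while $U(a,b_{\con})$ is either negative or equal to $V(a,b_{\con})<V(b_{\con})$.

\medskip
Now consider a transfer from $y$ to $x$ in $C_g$, with recipient $i$, donor $j$ and gain $\gamma$.
Let $z$ be $y$ with only the recipient's utility raised, so that $U(z)\ge U(y)$.

\noindent\textbf{Property (i).}
If $x_j\ge g+\delta$, then $U(x)=U(z)$ by \eqref{E2} and the definition of $U$.
Otherwise $x_i<g+\delta$.
Since $\gamma\ge2\delta$, we get $y_i<g-\delta$, and hence
\[
\phi(y_i)>2,\qquad \phi(x_j)\le\phi(x_i)\le\phi(y_i)/3.
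\]
Also $U(x)\ge-\sum_t\phi(x_t)$ and $U(y)\le-\sum_t\phi(y_t)+\varepsilon$.
Therefore
\[
U(x)-U(y)\ge\phi(y_i)-\phi(x_i)-\phi(x_j)-\varepsilon\ge\phi(y_i)/3-\varepsilon>0.
\]

\noindent\textbf{Property (ii).}
Here $j<i$, and by stationarity we may assume $j=1$.

Suppose first that $x_i<g$.
Then $x$ and $y$ have the same last date $\tau\ge i$ below $g$, and the same tail after $\tau$.
Put $\kappa=-\phi'(x_i)\ge1$.
By convexity, the recipient's penalty falls by at least $\kappa\gamma$, and the donor's rises by at most $\kappa\rho\gamma$.
The remaining term of $U$ falls by at most $\varepsilon\gamma$.
Hence $U(x)-U(y)\ge\kappa(1-\rho)\gamma-\varepsilon\gamma\ge0$.

Suppose next that $x_i\ge g$, so that $x_1>g$.
If $x$ has a coordinate below $g$, then $U(x)=U(z)$ by the first line of \eqref{E3}.
If it has none, then $U(x)=V(x)>0$.
In that case $U(y)$ is either negative or equal to $V(y)$, and $V(y)\le V(x)$ by Proposition \ref{P4}.
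\end{proof}

\begin{proposition}\label{P6}
Fix $\eta\in(0,1/2)$ and a grade in each direction.
A monotone, stationary SWF satisfying restricted dominance and both grades exists if and only if the corresponding entry of Table \ref{T1} is ``yes''.
\end{proposition}

\begin{proof}
For monotone SWFs each grade implies the lower ones.
Proposition \ref{P4} gives the first row.
Proposition \ref{P5} gives the positive entries of the second row, since (i) implies $\eta$-coarse backward equity and (ii) implies fine forward equity.
Discounted utilitarianism, $\sum_t2^{-t}x_t$, satisfies backward Pigou--Dalton equity and gives the positive entries of the third and fourth rows.
The negative entries come from Proposition \ref{P3} in the second row, Corollary \ref{Cor1} in the third and fourth rows, and Proposition \ref{P2} in the last row.
\end{proof}

\begin{remark}\label{R3}
Under finite anonymity the two directions coincide, and Corollary \ref{Cor1} rules out fine equity.
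Coarse equity remains attainable, even with strong anonymity.
The SWF of \citet[Proposition 1]{DLR} is $-\Phi(N_1(x),N_2(x),\ldots)$, where $N_k(x)$ is the number of dates with $x_t<q_k$.
Their proof applies to any enumeration of $\Q\cap(0,1)$.
Take $1/M\le\eta$ and begin the enumeration with $q_k=k/M$ for $1\le k<M$.

For a transfer with gain at least $\eta$, there is $k<M$ with $y_i<q_k\le x_i$.
At thresholds up to $q_k$, the counts of $x$ are at most those of $y$.
If $N_k(x)$ is finite, then $N_k(x)<N_k(y)$, so $x\succ y$.
If it is infinite, both streams have infinite counts at $q_k$ and at all higher thresholds, so $x\succsim y$.
Hence this SWF accepts every transfer with gain at least $\eta$.
\end{remark}

\section{Conclusion}\label{sec:5}

The rejection of progressive transfers by the SWF of \citet{DLR} cannot be avoided by a better construction.
Under stationarity and restricted dominance, no SWF on $[0,1]^{\N}$ satisfies the weak Pigou--Dalton principle, whether or not it is anonymous.
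Two things can be done instead.
All transfers with gains above a prescribed size can be accepted, and this is compatible with strong anonymity.
Alternatively, all transfers to later generations can be accepted.
For monotone SWFs and $\eta<1/2$, Table \ref{T1} shows how far the five grades can be combined across the two directions.
The bound on $\eta$ is used only in Proposition \ref{P3}, and we make no claim about the two corresponding entries for larger $\eta$.

\appendix
\section*{Appendix: Proof of Proposition \ref{P3}}

Suppose that $W$ satisfies all the conditions.
By monotonicity, it accepts every forward transfer whose loss is at most its gain.

\medskip
\noindent\textbf{Choice of levels.}
Let $z$ be an eventually constant sequence of rational numbers.
The map $\beta\mapsto W(z_1+\beta,z_2+\beta,\ldots)$ is nondecreasing on the open interval, possibly empty, where all coordinates lie in $(0,1)$.
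So it has only countably many discontinuities.
There are countably many such $z$, and we fix a number $\beta$ that is a discontinuity of none of these maps.
Put $L=(\Q+\beta)\cap(0,1)$.
By monotonicity, $W$ is continuous in the supremum norm at every eventually constant stream with coordinates in $L$.

Since $\eta<1/2$, we can choose levels in $L$ with
\[
u<r<r'<s<p<p'<b,\qquad r'-r\ge\eta,\qquad p'-p\ge\eta.
\]
Choose a rational $\lambda\in(0,b-p')$ such that all backward transfers with gain at least $\eta$ and loss at most $\lambda$ are accepted.
Restricted dominance and stationarity give $(u,b-\lambda,b_{\con})\prec(u,b_{\con})$.
By continuity at these two streams, there are $\gamma\in(0,r-u)$ and $c\in L\cap(p',b)$ with
\begin{equation}\label{E4}
(u+\gamma,b-\lambda,b_{\con})\prec(u,c_{\con})\precsim(u,b_{\con}).
\end{equation}

\begin{claim}\label{C3}
For every $N\ge1$ there is $k\ge1$ such that
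\[
\bigl((r')^N,p^k,u,b_{\con}\bigr)\prec\bigl(r^N,(p')^k,u,c_{\con}\bigr).
\]
\end{claim}

\begin{proof}
Divide each of the $N$ descents from $r'$ to $r$ into steps of size at most $\gamma$, and let $k$ be the total number of steps.
Starting from the stream on the left, perform $k$ rounds.
Each round begins with a stream ending in $(u,b_{\con})$ and consists of three moves.
\begin{enumerate}
\item Raise one coordinate $p$ to $p'$, and lower the coordinate following $u$ from $b$ to $b-\lambda$.
This is an accepted backward transfer.
\item Raise $u$ to $u+\gamma$, and carry out one step of descent among the first $N$ coordinates.
Since $u+\gamma<r$, this is an accepted forward transfer.
\item Replace the ending $(u+\gamma,b-\lambda,b_{\con})$ by $(u,b_{\con})$, or by $(u,c_{\con})$ in the last round.
This is a strict improvement by \eqref{E4}.
\end{enumerate}
The result is the stream on the right.
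\end{proof}

\noindent\textbf{The auxiliary block.}
We have $(s,c,b_{\con})\prec(s,b_{\con})$.
By continuity at these two streams, there is $\theta\in(0,s)$ with $s+\theta<1$ and
\begin{equation}\label{E5}
(s+\theta,c,b_{\con})\prec(s-\theta,b_{\con}).
\end{equation}
Choose an integer $K\ge2$ so large that $h=(c-s)/K$ satisfies $2h\le\theta$ and $c+2h<b$.
Put
\[
a=c+2h=s+(K+2)h,\qquad R=\bigl(s+(K+1)h,\;s+Kh,\;\ldots,\;s+3h\bigr).
\]
The word $R$ has $K-1$ entries.
Starting from $(a,R,s,b_{\con})$, make the following transfer for $i=0,1,\ldots,K-1$ in turn.
Raise coordinate $K+1$ from $s+ih$ to $s+(i+1)h$, and lower to $s+(i+2)h$ the entry of $(a,R)$ whose original value was $s+(i+3)h$.
Each is a forward transfer whose loss equals its gain.
At the end, coordinate $K+1$ equals $c$.
Every entry of $(a,R)$ has fallen by $h$, so this word has become $(R,s+2h)$.
Using monotonicity and \eqref{E5}, we obtain
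\begin{equation}\label{E6}
(a,R,s,b_{\con})\precsim(R,s+2h,c,b_{\con})\prec(R,s-\theta,b_{\con}).
\end{equation}

\begin{claim}\label{C4}
For every $k\ge1$ there is $n\ge1$ such that
\[
\bigl((p')^k,u,a^n,R,s,b_{\con}\bigr)\precsim\bigl(p^k,u,b_{\con}\bigr).
\]
\end{claim}

\begin{proof}
Divide each of the $k$ descents from $p'$ to $p$ into steps of size at most $\theta$, and let $n$ be the total number of steps.
Perform $n$ rounds of two moves.
First replace the ending $(a,R,s,b_{\con})$ by $(R,s-\theta,b_{\con})$, which is an improvement by \eqref{E6}.
Then raise $s-\theta$ back to $s$, and carry out one step of descent among the first $k$ coordinates.
Since $s<p$, this is an accepted forward transfer.
Each round removes one copy of $a$, so we end at $(p^k,u,R,s,b_{\con})$.
This stream is coordinatewise below $(p^k,u,b_{\con})$.
\end{proof}

\noindent\textbf{The contradiction.}
The word $(R,s)$ has $K$ entries, all in $[s,b)$.
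Divide the coordinatewise descent from $b^K$ to $(R,s)$ into steps of size at most $\lambda$, each affecting one coordinate.
Let $N$ be the number of steps.
Since $r'<s$, each step can be paired with a rise from $r$ to $r'$ at an earlier date to form an accepted backward transfer.
Hence, for every word $m$,
\begin{equation}\label{E7}
(r^N,m,b_{\con})\precsim\bigl((r')^N,m,R,s,b_{\con}\bigr).
\end{equation}
For this $N$ take $k$ from Claim \ref{C3}, and for this $k$ take $n$ from Claim \ref{C4}.
Apply in turn monotonicity (note that $c<a<b$), inequality \eqref{E7} with $m=((p')^k,u,a^n)$, and Claim \ref{C4}:
\begin{align*}
\bigl(r^N,(p')^k,u,c_{\con}\bigr)
&\precsim\bigl(r^N,(p')^k,u,a^n,b_{\con}\bigr)\\
&\precsim\bigl((r')^N,(p')^k,u,a^n,R,s,b_{\con}\bigr)\\
&\precsim\bigl((r')^N,p^k,u,b_{\con}\bigr).
\end{align*}
This contradicts Claim \ref{C3}.\qed

\end{document}
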